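\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{The Adaptivity Gap of a Social Network Provider's Profit Is Logarithmic under Independent Cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social network provider that runs a viral marketing campaign earns a benefit and pays a diffusion cost for each activated user. Tang, Tang and Yuan introduced this profit metric and gave heuristics for choosing a seed set. A provider can also watch the cascade and choose further seeds as it unfolds. We determine, up to a constant factor, how much this is worth under the Independent Cascade model when seeds carry no separate fee. On every directed network, one minimum cut on sampled data gives a seed set whose profit is, with high probability, at least $\beta-(29+12\ln\frac1\varepsilon)\gamma-\varepsilon C$. Here $\beta$ and $\gamma$ are the expected benefit and cost of any adaptive policy, and $C$ is the total cost of all users. The factor does not depend on the size or the structure of the network. Its order is optimal for seed sets, even without limits on computation: the factor cannot be smaller than $\ln\frac1\varepsilon-\frac12$. The proof rests on a maximal inequality for adaptive cascades in directed percolation. We also show that no factor independent of the network size holds under the Linear Threshold model, and that the optimal adaptive profit is NP-hard to approximate within some constant times $C$.
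\end{abstract}

\section{Introduction}\label{sec:intro}
Tang, Tang and Yuan \cite{TTY} studied viral marketing from the side of the Online Social Network (OSN) provider. Each activated user brings the provider a commission and causes traffic that the provider pays for. The profit is therefore a difference $\beta-\gamma$ of two influence functions, and it is neither monotone nor submodular. They proposed a pruning procedure, search heuristics, and bounds that certify a solution on a given instance. These methods come with no worst-case guarantee.

Their reason for taking the provider's view is that the provider has information that the advertiser lacks. That information includes the cascade itself. The provider sees who has been activated, and it can use this to decide whom to seed next. With diffusion costs, this has an effect that is absent from influence maximization. Once the expensive users downstream of a customer are active, their cost is sunk, and the customer can be seeded for free. An adaptive provider can thus make a profit on a network where no seed set does.

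This raises two questions. How much is lost by fixing the seeds in advance? Can a good seed set be found efficiently? We answer both for the Independent Cascade (IC) model on all directed networks, with arbitrary edge probabilities and arbitrary nonnegative benefits and costs. As in \cite{TTY}, there is no seed budget and no separate fee for a seed. Let $C$ be the total cost of all users.

\begin{itemize}
\item \textbf{Guarantee.} A polynomial-time algorithm returns a seed set that, with high probability, has profit at least
\[
\beta(\pi)-\gamma(\pi)\Big(2+12\ln\frac{C}{\gamma(\pi)}\Big)-\varepsilon C
\]
for every adaptive policy $\pi$ (Theorem~\ref{thm:alg}). The policy's benefit is matched in full. Only its cost is inflated, and the inflation is constant when the policy spends a constant fraction of $C$.
\item \textbf{Tightness.} For seed sets, the logarithm is necessary for every value of $\gamma(\pi)/C$ in $(0,1)$, even against policies with two rounds (Theorem~\ref{thm:tight}).
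\item \textbf{Limits.} Under the Linear Threshold (LT) model, the inflation must grow with the network size (Theorem~\ref{thm:lt}). Under IC, the optimal adaptive profit is NP-hard to approximate within some constant times $C$ (Theorem~\ref{thm:hard}).
\end{itemize}

The guarantee follows from a statement about single users (Theorem~\ref{thm:max}). Suppose that a policy activates each user $v$ with probability $x(v)$. Draw a uniform threshold $\tau$ and seed, all at once, the users with $x(v)\ge\tau$. Then every user $z$ is activated with probability at least $x(z)$ and at most $x(z)(2+12\ln(1/x(z)))$. The upper bound is the difficult part. Arbitrarily many seeds may be able to reach $z$, and the policy may have seeded each of them only when it saw that doing so was safe.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:analysis} the maximal inequality, and Section~\ref{sec:limits} the lower bounds. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

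\section{Related Work}\label{sec:related}
\textbf{Profit Maximization.}
The IC and LT models and their live-edge descriptions are due to Kempe et al.\ \cite{KKT}. Profit with a fee per seed is a submodular function, and it has been studied with and without adaptivity \cite{LL,Huang}. Diffusion costs were introduced in \cite{TTY}. A ratio objective with the same two-sided structure appears in \cite{Vuln}.

\textbf{Submodular Optimization.}
A general difference of submodular functions has no multiplicative approximation \cite{IB}. It is therefore usual to scale the two terms separately \cite{HFWK}. For general monotone submodular $\beta$ and $\gamma$, Perrault et al.\ \cite{Perrault} obtain $\alpha\beta(T)-\gamma(T)$ against every set $T$, where $\alpha$ has order $1/(\sqrt n\log n)$ or depends on the curvature of $\gamma$. Our bound uses the fact that one diffusion process drives both terms. It does not depend on $n$, and its benchmark is adaptive.

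\textbf{Adaptive Seeding.}
We use the full-adoption feedback model of Golovin and Krause \cite{GK}. Its adaptivity gap has been studied for influence maximization with a seed budget \cite{CP,AH}, where the objective is monotone. We know of no earlier bound on the adaptivity gap with diffusion costs.

\textbf{Connection Inequalities.}
The closest mathematical work concerns the inequality conjectured by Kozma and Nitzan \cite{KN} for undirected percolation. It was proved in 2026 \cite{Leder,OpenAI}; see \cite{Gouere,Jorritsma} for expositions. For an undirected network and a fixed seed set, it shows that $\{v: x(v)\ge\tau\}$ activates $z$ with probability at most $x(z)/\tau$. Integrating over $\tau$ gives that special case of Theorem~\ref{thm:max}, with the better bound $x(z)(1+\ln(1/x(z)))$. Those proofs use the symmetry of connections and do not treat adaptive seeding.

Like \cite{Jorritsma}, we spread a connection probability over nodes by means of weights, but our weights are built differently. We use the conditional correlation inequality of van den Berg, H\"aggstr\"om and Kahn \cite{BHK}. Our way of discounting weights to control their fluctuations is modeled on Lyons's capacity method for trees \cite{Lyons}.

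\section{Problem Formulation}\label{sec:problem}
\subsection{Preliminaries}
Let $G=(V,E)$ be a directed graph with $n$ nodes. In the IC model, each edge $e$ is \emph{live} with probability $p_e$ and \emph{blocked} otherwise, independently of the other edges. A node is activated if a live path leads to it from a seed. The \emph{reverse reachable} (RR) set $R_z$ consists of the nodes that have a live path to $z$, including $z$ itself. Thus, a seed set $S$ activates $z$ exactly when $S\cap R_z\ne\emptyset$.

Each node $v$ has a benefit $b(v)\ge0$ and a cost $c(v)\ge0$, both of which accrue when $v$ is activated. We write $b(S)=\sum_{v\in S}b(v)$ and $C=\sum_{v\in V}c(v)$. We assume $C>0$, since otherwise it is optimal to seed every node.

\subsection{The Adaptive Profit Maximization Problem}
\begin{definition}[Policy]
A policy $\pi$ works in finitely many rounds. In each round it seeds a set of nodes or stops. Its choice may depend on private random coins and on the states of all edges that leave the nodes activated so far.
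\end{definition}

This covers policies that see less, for example only the identities of the active users. Let $H$ be the final active set of $\pi$, and let $x_\pi(v)=\Pr[v\in H]$. The benefit, cost and profit of $\pi$ are
\begin{gather*}
\beta(\pi)=\sum_{v}b(v)x_\pi(v),\qquad \gamma(\pi)=\sum_{v}c(v)x_\pi(v),\\
\phi(\pi)=\beta(\pi)-\gamma(\pi).
\end{gather*}
A seed set $S$ is a deterministic policy with one round. In that case $\phi(S)$ is the profit metric of \cite{TTY}.

\begin{example}\label{ex:path}
Take a path $v_2\to v_1\to v_0$ whose edges have probability $1/2$. Attach a node $u_j$ to each $v_j$ by an edge $u_j\to v_j$ of probability $1$. The only cost is $c(v_0)=1$. The benefits are $b(u_0)=1/2$ and $b(u_1)=b(u_2)=1/4$. No seed set has positive profit. Now seed $u_2$, watch the cascade, and then seed $u_j$ for each active $v_j$. The second round activates no further node of the path. The cost is $1/4$ and the benefit is $1/4+1/8+1/8=1/2$.
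\end{example}

The example shows that no seed set can guarantee a positive fraction of the adaptive profit. We therefore measure the \emph{adaptivity gap} by the factor by which a policy's cost must be inflated before a seed set can compete with it.

\section{Seed Selection by One Minimum Cut}\label{sec:alg}
\subsection{The Algorithm}
Algorithm~\ref{alg:cut} counts the benefit of the seeds only, and charges them for their entire cascade. That is, it maximizes an estimate of the lower bound $b(S)-\gamma(S)$ on $\phi(S)$. The cost is estimated from RR sets \cite{Borgs}. The resulting problem is a selection problem with shared fixed costs, which reduces to a minimum cut \cite{Rhys}.

\begin{algorithm}[!h]
\begin{small}
\caption{SeedByCut$(\varepsilon,\delta)$}\label{alg:cut}
$\theta\leftarrow\lceil 2\varepsilon^{-2}((n+1)\ln2+\ln(1/\delta))\rceil$\;
draw $\theta$ independent RR sets, each rooted at a node $z$ chosen with probability $c(z)/C$\;
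create a source, a sink, a vertex for each $v\in V$, and a vertex for each sampled set $R$\;
add an arc of capacity $b(v)$ from the source to each $v$\;
add an arc of infinite capacity from $v$ to $R$ whenever $v\in R$\;
add an arc of capacity $C/\theta$ from each $R$ to the sink\;
\Return the nodes of $V$ on the source side of a minimum cut\;
\end{small}
\end{algorithm}

Define the concave function
\[
\Lambda(y)=y\big(2+12\ln(1/y)\big)\quad\text{for }0<y\le1,\qquad\Lambda(0)=0.
\]

\begin{theorem}\label{thm:alg}
Let $\varepsilon,\delta\in(0,1)$. On every IC network, with probability at least $1-\delta$, the output $S$ of Algorithm~\ref{alg:cut} satisfies
\[
\phi(S)\ \ge\ \beta(\pi)-C\,\Lambda\big(\gamma(\pi)/C\big)-\varepsilon C
\]
for all policies $\pi$ simultaneously.
\end{theorem}

The logarithm can be traded against the additive error, which gives a factor that is the same for all policies.

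\begin{corollary}\label{cor:bicriteria}
On every IC network, with probability at least $1-\delta$, the output $S$ of SeedByCut$(\varepsilon/2,\delta)$ satisfies
\[
\phi(S)\ \ge\ \beta(\pi)-\big(29+12\ln(1/\varepsilon)\big)\gamma(\pi)-\varepsilon C
\]
for all policies $\pi$.
\end{corollary}

\subsection{Discussions}
\textbf{Time Complexity:}
The algorithm draws $O((n+\log(1/\delta))/\varepsilon^2)$ RR sets, each in time $O(n+|E|)$. It then computes one minimum cut in a graph with $n+\theta+2$ vertices.

\textbf{The Original Problem:}
An optimal seed set is a policy. Both statements are therefore also worst-case guarantees for the problem of \cite{TTY} under IC. They may be applied to the normalized weights $\max\{0,b-c\}$ and $\max\{0,c-b\}$ used there, which give the same profit. The search heuristics of \cite{TTY} can be run from the output $S$, and the guarantee is kept if the true profit does not decrease.

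\section{Performance Analysis}\label{sec:analysis}
\subsection{A Maximal Inequality}
Theorem~\ref{thm:alg} follows from a result in which benefits and costs play no part.

\begin{theorem}\label{thm:max}
For every IC network, every policy $\pi$ and every node $z$,
\[
\E\Big[\max_{a\in R_z}x_\pi(a)\Big]\ \le\ \Lambda\big(x_\pi(z)\big).
\]
\end{theorem}

Let $\tau$ be uniform on $(0,1]$ and let $S_\tau=\{v:x_\pi(v)\ge\tau\}$. The left side is the probability that $S_\tau$ activates $z$. Each node $v$ lies in $S_\tau$ with probability exactly $x_\pi(v)$. So $S_\tau$ collects the whole benefit of $\pi$ from its seeds alone, and Theorem~\ref{thm:max} bounds its cost.

The rest of this section states the three lemmas behind the theorem. For this purpose we allow parallel edges and assume $0<p_e\le1/2$ for every edge. The appendix shows that this loses no generality.

\subsection{Exploring the RR Set}
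Fix $z$ and reveal $R_z$ one edge at a time, starting with $A_0=\{z\}$. At time $t$, use a fixed rule to pick an untested edge $e=\langle u,v\rangle$ with $v\in A_t$ and $u\notin A_t$. Test it, and add $u$ to the set if $e$ is live. If there is no such edge, do nothing. At time $T=|E|$ we have $A_T=R_z$. Let $\F_t$ be generated by the tests made before time $t$.

For the edge tested at time $t$, write $p=p_e$ and $q=1-p$, and set
\[
\xi_t=\begin{cases}1&\text{if $e$ is live},\\-p/q&\text{if $e$ is blocked}.\end{cases}
\]
Given $\F_t$, this variable has mean $0$ and variance $p/q$. At an idle step we set $\xi_t=0$. Call an adapted process $M_t$ an \emph{aligned martingale} if
\[
M_{t+1}-M_t=\xi_t\,g_t
\]
for some $\F_t$-measurable $g_t\ge0$. The product of two aligned martingales is a submartingale, because their increments have nonnegative conditional covariance.

An adaptive active set need not be monotone in the live edges. The next lemma shows that it is monotone, on average, in the edges that this exploration tests.

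\begin{lemma}\label{lem:policy}
For every policy and every node $a$, the process
\[
X_t(a)=\Pr\big[H\cap\{a,z\}\ne\emptyset\mid\F_t\big]
\]
is an aligned martingale.
\end{lemma}

\subsection{Discounted Weights}
We will multiply $X_t(a)$ by a weight $w_t(a)$ and sum over $a$. One natural weight is the conditional probability that $a$ attains the maximum in Theorem~\ref{thm:max}. It is not aligned, since a live edge may reveal a better node and lower the weight of $a$. The conditional probability that $a\in R_z$ is aligned, but its sum over $a$ is too large. We obtain both properties by discounting a hazard rate.

Fix an ordering $a_1,\dots,a_n$ of $V$ and a number $L>0$. For $s\in[(k-1)L,kL)$, put $a(s)=a_k$. Define
\begin{gather*}
N(s)=\int_0^s\one[a(s')\in R_z]\,ds',\qquad P_t(s)=\E\big[e^{-N(s)}\mid\F_t\big],\\
h_t(s)=-\frac{P_t'(s)}{P_t(s)}=\frac{\E\big[\one[a(s)\in R_z]\,e^{-N(s)}\mid\F_t\big]}{P_t(s)}.
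\end{gather*}
At a given step, let $h^1$ and $h^0$ be the values of $h_{t+1}$ when the tested edge is live and blocked, respectively.

\begin{lemma}\label{lem:hazard}
At every step, $h^1(s)\ge h^0(s)$ for all $s$.
\end{lemma}

\begin{lemma}\label{lem:weights}
There are nonnegative aligned martingales $w_t(a)$, $a\in V$, with the following properties.
\begin{enumerate}
\item For each $a$, $w_0(a)$ is at least $1-e^{-L}$ times the probability that $a$ is the first node of $R_z$ in the ordering.
\item $w_T(a)=0$ for every $a\notin R_z$.
\item The total weight $Z=\sum_aw_T(a)$ satisfies $\E[e^{Z/12}]\le e^{1/6}$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:weights} is the main step. Its exponential bound holds for every network and every ordering. Whenever the total weight fluctuates, the discounts decrease, and a Hardy-type inequality shows that this decrease pays for the fluctuation.

\section{Tightness and Limits}\label{sec:limits}
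\subsection{The Logarithm Is Necessary}
\begin{theorem}\label{thm:tight}
For every $y\in(0,1)$ there is an IC network with $C=1$, whose graph is a directed tree, such that every seed set has $\phi(S)\le0$, while a two-round policy $\pi$ has
\[
\gamma(\pi)=y\quad\text{and}\quad\beta(\pi)\ge y\big(\tfrac12+\ln(1/y)\big).
\]
\end{theorem}

So Theorem~\ref{thm:alg} is tight up to the constants in $\Lambda$. Taking $y=\varepsilon$ shows that the factor in Corollary~\ref{cor:bicriteria} cannot be replaced by anything smaller than $\ln(1/\varepsilon)-1/2$, however the seed set is computed. The adaptivity gap at accuracy $\varepsilon$ is thus $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

\subsection{The Linear Threshold Model}
In the live-edge form of the LT model \cite{KKT}, each node independently keeps at most one incoming edge, with probabilities given by the edge weights. Here we let a policy observe only which nodes are active.

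\begin{theorem}\label{thm:lt}
For every integer $d\ge1$ there is an LT network with $2^{d+1}-1$ nodes and $C=1$ such that every seed set has $\phi(S)\le0$, while a two-round policy $\pi$ has $\gamma(\pi)=1/d$ and $\beta(\pi)\ge1-e^{-1/2}$.
\end{theorem}

Under LT, the factor must therefore be $\Omega(\log n)$ even for $\varepsilon=1/3$. Submodularity, which both models share, cannot by itself give Corollary~\ref{cor:bicriteria}.

\subsection{Computing the Adaptive Optimum}
\begin{theorem}\label{thm:hard}
There is a constant $\varepsilon_0>0$ such that, under IC, it is NP-hard to approximate $\max_\pi\phi(\pi)$ within additive error $\varepsilon_0C$. This holds for bipartite networks in which every edge goes from a node without cost to a node without benefit.
\end{theorem}

On these networks $\beta(S)=b(S)$, so Algorithm~\ref{alg:cut} finds the best seed set up to $\varepsilon C$ for any $\varepsilon>0$. The hardness comes from adaptivity alone.

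\section{Conclusion}\label{sec:conclusion}
Under the IC model, watching the cascade is worth a logarithmic factor in a provider's diffusion cost in the worst case, and never more. One minimum cut achieves this bound on every directed network.

Three questions are not settled here. The best coefficient of the logarithm lies between $1$ and $12$. Our lower bound uses an adaptive benchmark, so a constant factor against the best \emph{seed set} may be achievable on all directed IC networks. Finally, Theorem~\ref{thm:hard} does not exclude an efficient \emph{adaptive} policy with a constant factor against the adaptive optimum.

\section*{APPENDIX}
We prove the three lemmas first, then Theorem~\ref{thm:max}, and then the remaining results. The proof of Lemma~\ref{lem:hazard} uses the following published inequality. It is \cite[Theorem~3.1]{BHK} with the two avoided sets equal, extended from events to functions by linearity.

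\begin{lemma}[van den Berg, H\"aggstr\"om and Kahn]\label{lem:bhk}
Let the edges of a finite directed graph be live independently, and let $I$ be the set of nodes reachable from a node $o$. Let $A$ be a set of nodes such that $\Pr[I\cap A=\emptyset]>0$. Conditionally on $I\cap A=\emptyset$, any two nonincreasing functions of $I$ have nonnegative covariance.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:policy}]
Fix $B\subseteq V$. The event $\{H=B\}$ has two properties.

(i) It is determined by the policy's coins and by the edges whose tails lie in $B$. Indeed, a run that ends with $H=B$ observes no other edge, so changing another edge leaves the run unchanged.

(ii) It implies that every edge from $B$ to $V\setminus B$ is blocked.

Now suppose $z\notin B$, and let $m_t(B)=\Pr[H=B\mid\F_t]$. Let $e=\langle u,v\rangle$ be tested at time $t$. We claim that
\begin{equation}\label{eq:m}
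m_{t+1}(B)=m_t(B)\big(1-\xi_t\one[u\in B]\big).
\end{equation}
If $v\in B$, both sides are zero by (ii), because $v$ is known to have a live path to $z$. Suppose $v\notin B$. If $u\notin B$, then by (i) the event is conditionally independent of $e$, and $m_{t+1}(B)=m_t(B)$. If $u\in B$, then by (ii) the event requires $e$ to be blocked. Hence $m_{t+1}(B)$ is $0$ if $e$ is live and $m_t(B)/q$ if $e$ is blocked. This proves \eqref{eq:m}.

We have $X_t(a)=1-\sum_Bm_t(B)$, where $B$ ranges over the sets that contain neither $a$ nor $z$. With the same range,
\[
X_{t+1}(a)-X_t(a)=\xi_t\sum_{B\ni u}m_t(B).
\]
The sum is nonnegative and $\F_t$-measurable.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hazard}]
Let $e=\langle u,v\rangle$ be the tested edge. Put $A^0=A_t$ and $A^1=A_t\cup\{u\}$. Let $G'$ be the graph of the edges that remain untested after this step. Under outcome $i\in\{0,1\}$, every tested live edge has its tail in $A^i$. Hence $R_z$ is the set of nodes with a live path to $A^i$ in $G'$.

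Fix $s$. For each node $a$, let $\ell_a$ be the length of $\{s'<s:a(s')=a\}$. Add a new node $o$ to $G'$, with an independent edge to each $a$ that is live with probability $1-e^{-\ell_a}$. Let $I$ be the set reachable from $o$. Given the states of the edges of $G'$, the probability of $I\cap A^i=\emptyset$ is $\exp(-\sum_{a\in R_z}\ell_a)=e^{-N(s)}$. Therefore
\[
h^i(s)=\Pr\big[a(s)\text{ reaches }A^i\text{ in }G'\ \big|\ I\cap A^i=\emptyset\big].
\]
For a fixed node set $J$, let $f_i(J)$ be the probability that $a(s)$ has a live path to $A^i$ in $G'$ that avoids $J$. Then $f_i$ is nonincreasing, and $f_1\ge f_0$.

Given $I$, the edges with tails outside $I$ keep their original law. A live path that ends outside $I$ cannot visit $I$. It follows that $h^i(s)=\E[f_i(I)\mid I\cap A^i=\emptyset]$. Hence
\begin{align*}
h^1(s)&\ge\E\big[f_0(I)\mid I\cap A^0=\emptyset,\ u\notin I\big]\\
&\ge\E\big[f_0(I)\mid I\cap A^0=\emptyset\big]=h^0(s).
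\end{align*}
The second inequality is Lemma~\ref{lem:bhk}, applied to $f_0(I)$ and $\one[u\notin I]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:weights}]
All integrals over $s$ are taken on $[0,nL]$ unless stated otherwise. We define adapted discounts $\rho_t(s)\in(0,1]$, starting with $\rho_0=P_0$, and set
\[
W_t(s)=\rho_t(s)h_t(s),\qquad w_t(a)=\int_{\{s:\,a(s)=a\}}W_t(s)\,ds.
\]

\emph{Step 1: the first two properties.}
We have $W_0=-P_0'$. Thus
\begin{align*}
w_0(a_k)&=P_0((k-1)L)-P_0(kL)\\
&=(1-e^{-L})\,\E\big[\one[a_k\in R_z]\,e^{-N((k-1)L)}\big].
\end{align*}
If $a_k$ is the first node of $R_z$, then $N((k-1)L)=0$. This gives Property~1. Also $\int W_0\,ds\le1$. Property~2 holds because $h_T(s)=\one[a(s)\in R_z]$.

\emph{Step 2: the update rule.}
Nothing changes at an idle step. At any other step, drop the index $t$, and use superscripts $1$ and $0$ for the values after a live and a blocked test. Then $P=qP^0+pP^1$. Define
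\[
\kappa=\frac{P^1}{P^0},\qquad r=\frac{P^1}{P}=\frac{\kappa}{q+p\kappa}.
\]
We have $\kappa(0)=1$ and $\kappa'=-\kappa\,(h^1-h^0)$. By Lemma~\ref{lem:hazard}, $\kappa$ is nonincreasing. So $\kappa$ and $r$ take values in $(0,1]$. Differentiating $P=qP^0+pP^1$ gives
\begin{equation}\label{eq:h}
h=h^0+p\,r\,(h^1-h^0).
\end{equation}
Set $\rho^0=\rho$, and define $\rho^1$ by
\begin{equation}\label{eq:rho}
\rho^1h^1=\rho\,\big(h^0+r\,(h^1-h^0)\big),
\end{equation}
with $\rho^1=\rho$ where $h^1=0$. Since $0\le h^0\le h^1$, we have
\begin{equation}\label{eq:rhobounds}
r\rho\le\rho^1\le\rho.
\end{equation}
By \eqref{eq:h} and \eqref{eq:rho}, $W^1-W=g$ and $W^0-W=-(p/q)g$, where
\[
g=q\,\rho\,r\,(h^1-h^0)\ge0.
\]
Hence every $w_t(a)$ is an aligned martingale.

\emph{Step 3: the size of a jump.}
Put $\vartheta=1-r$ and $\sigma=\rho\,(q+p\kappa)$, so that $0<\sigma\le\rho\le1$. The function $\vartheta$ is absolutely continuous, and
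\[
\vartheta'=-\frac{q\,\kappa'}{(q+p\kappa)^2}=\frac{q\,r\,(h^1-h^0)}{q+p\kappa}.
\]
So $\vartheta$ is nondecreasing with values in $[0,1)$, and $g=\sigma\vartheta'$. Define
\[
\bar g=\int g\,ds=\int\sigma\,d\vartheta,\qquad K=\int\sigma^{3/2}\,\vartheta\,d\vartheta.
\]
Then $K\le\bar g\le1$. We claim the Hardy-type inequality
\begin{equation}\label{eq:hardy}
K\ge\tfrac38\,\bar g^2.
\end{equation}
Fix $\lambda>0$. Maximizing over $\sigma\in[0,1]$ shows that
\[
\sigma-\frac{2\vartheta}{3\lambda}\,\sigma^{3/2}\ \le\ \psi(\vartheta):=
\begin{cases}1-2\vartheta/(3\lambda)&\text{if }\vartheta\le\lambda,\\ \lambda^2/(3\vartheta^2)&\text{if }\vartheta>\lambda.\end{cases}
\]
The function $\psi$ is positive, and its integral over $[0,\infty)$ is $\lambda$. Integrating with respect to $d\vartheta$ gives $\bar g\le2K/(3\lambda)+\lambda$. If $\bar g>0$, the choice $\lambda=\bar g/2$ yields \eqref{eq:hardy}. If $\bar g=0$, there is nothing to prove.

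\emph{Step 4: the gain from discounting.}
By \eqref{eq:rho}, $(\rho-\rho^1)h^1=\rho\,(1-r)(h^1-h^0)$. Using $W^1=\rho^1h^1$ and \eqref{eq:rhobounds}, we obtain
\begin{align*}
W^1\big(\sqrt\rho-\sqrt{\rho^1}\big)
&\ge\frac{\rho^1h^1(\rho-\rho^1)}{2\sqrt\rho}\\
&\ge\frac{r\,\rho^{3/2}(1-r)(h^1-h^0)}{2}
=\frac{\sqrt\rho\,\vartheta\,g}{2q}.
\end{align*}
Since $\rho\ge\sigma$ and $g=\sigma\vartheta'$, it follows that
\begin{equation}\label{eq:gain}
\int W^1\big(\sqrt\rho-\sqrt{\rho^1}\big)\,ds\ \ge\ \frac{K}{2q}.
\end{equation}

\emph{Step 5: an exponential supermartingale.}
Define
\[
M_t=\int W_t\big(1+\sqrt{\rho_t}\big)\,ds.
\]
Then $M_0\le2$ and $Z\le M_T$. At the current step, let $y=\int g\,(1+\sqrt\rho)\,ds$, so that $\bar g\le y\le2\bar g$. If the edge is blocked, $M$ changes by $-(p/q)y$. If it is live, then by \eqref{eq:gain} the change is at most $y-K/(2q)$.

Let $\alpha=1/12$. The function $(e^{x}-1-x)/x^2$ is increasing on the real line, and $\xi\le1$. Hence
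\[
e^{\xi\alpha y}\le1+\xi\alpha y+\xi^2\big(e^{\alpha y}-1-\alpha y\big).
\]
Taking expectations over the test gives
\[
q\,e^{-(p/q)\alpha y}+p\,e^{\alpha y}\le1+\frac pq\big(e^{\alpha y}-1-\alpha y\big).
\]
Since $q\ge1/2$, we have $K/(2q)\le K\le y$. Therefore
\[
e^{\alpha y}-e^{\alpha(y-K/(2q))}\ge\frac{\alpha K}{2q}.
\]
Combining the last two displays,
\[
\E\big[e^{\alpha(M_{t+1}-M_t)}\mid\F_t\big]\le1+\frac pq\Big(e^{\alpha y}-1-\alpha y-\frac{\alpha K}{2}\Big).
\]
From $y\le2\bar g$ and $\bar g\le1$, we get
\[
e^{\alpha y}-1-\alpha y\le\bar g^2\big(e^{1/6}-\tfrac76\big)\le0.0147\,\bar g^2.
\]
By \eqref{eq:hardy}, $\alpha K/2\ge\bar g^2/64\ge0.0156\,\bar g^2$. So $e^{\alpha M_t}$ is a supermartingale, and
\[
\E\big[e^{Z/12}\big]\le\E\big[e^{\alpha M_T}\big]\le e^{\alpha M_0}\le e^{1/6}.
\]
This is Property~3.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:max}]
We first reduce to $0<p_e\le1/2$. Delete the edges of probability $0$. Extend the policy to observations of probability $0$ by letting it stop there. Both sides of the inequality are then continuous in the edge probabilities, so we may assume that all of them are below $1$. Next, replace each edge by finitely many parallel copies of probability at most $1/2$, chosen so that at least one copy is live with probability $p_e$. Let the policy treat the edge as live when some copy is live. This changes neither the law of $H$ nor that of $R_z$.

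Write $x=x_\pi$. Order the nodes by nonincreasing $x$, and take the weights of Lemma~\ref{lem:weights}. By Property~1 and $x(a)\le X_0(a)$,
\[
(1-e^{-L})\,\E\Big[\max_{a\in R_z}x(a)\Big]\le\sum_aw_0(a)X_0(a).
\]
By Lemmas~\ref{lem:policy} and~\ref{lem:weights}, each $w_t(a)X_t(a)$ is a product of two aligned martingales, and hence a submartingale. By Property~2, only nodes $a\in R_z$ have weight at time $T$. For such a node, $a\in H$ implies $z\in H$, so $X_T(a)=\Pr[z\in H\mid\F_T]$. Thus
\[
\sum_aw_0(a)X_0(a)\le\E\Big[\sum_aw_T(a)X_T(a)\Big]=\E\big[Z\,\one[z\in H]\big].
\]
If $x(z)=0$, the right side is $0$. Otherwise, Jensen's inequality and Property~3 give
\[
\exp\Big(\frac{\E[Z\mid z\in H]}{12}\Big)\le\E\big[e^{Z/12}\mid z\in H\big]\le\frac{e^{1/6}}{x(z)}.
\]
Hence $\E[Z\,\one[z\in H]]\le\Lambda(x(z))$. Letting $L\to\infty$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:alg}]
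Let $\tilde\gamma(S')$ be $C/\theta$ times the number of sampled sets that meet $S'$. Its mean is $\gamma(S')$. By Hoeffding's inequality and a union bound, the estimate
\[
|\tilde\gamma(S')-\gamma(S')|\le\varepsilon C/2\quad\text{for all }S'\subseteq V
\]
fails with probability at most $2^{n+1}e^{-\theta\varepsilon^2/2}\le\delta$. Assume that it holds.

The cheapest cut whose source side meets $V$ in $S'$ has capacity $b(V)-b(S')+\tilde\gamma(S')$. So the output $S$ maximizes $b-\tilde\gamma$. Seeds are always active, and therefore
\begin{equation}\label{eq:cutvalue}
\phi(S)\ge b(S)-\gamma(S)\ge\max_{S'\subseteq V}\big(b(S')-\gamma(S')\big)-\varepsilon C.
\end{equation}
Now fix any policy $\pi$. Let $S_\tau=\{v:x_\pi(v)\ge\tau\}$, with $\tau$ uniform on $(0,1]$. Then $\E[b(S_\tau)]=\beta(\pi)$. By Theorem~\ref{thm:max} and the concavity of $\Lambda$,
\begin{align*}
\E[\gamma(S_\tau)]&=\sum_zc(z)\,\E\Big[\max_{a\in R_z}x_\pi(a)\Big]\\
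&\le\sum_zc(z)\,\Lambda\big(x_\pi(z)\big)\le C\,\Lambda\big(\gamma(\pi)/C\big).
\end{align*}
The maximum in \eqref{eq:cutvalue} is at least $\E[b(S_\tau)-\gamma(S_\tau)]$, which proves the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:bicriteria}]
For all $y,\eta>0$ we have $y\ln(\eta/y)\le\eta/e$. With $\eta=\varepsilon/9$, this gives
\[
\Lambda(y)\le\big(2+12\ln(9/\varepsilon)\big)y+\frac{12\,\varepsilon}{9e}\le\big(29+12\ln(1/\varepsilon)\big)y+\frac\varepsilon2.
\]
Apply Theorem~\ref{thm:alg} with accuracy $\varepsilon/2$ and $y=\gamma(\pi)/C$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tight}]
Let $\ell=\ln(1/y)$, $k=\lceil\ell^2\rceil$ and $p=y^{1/k}$. Take a path $v_k\to\dots\to v_0$ whose edges have probability $p$. For $0\le j\le k$, add a node $u_j$ and an edge $u_j\to v_j$ of probability $1$. Set $c(v_0)=1$, $b(u_k)=p^k$, and $b(u_j)=p^j(1-p)$ for $j<k$. All other weights are $0$.

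Let $J$ be the largest index such that $v_J$ has a live path to $v_0$. Then $\Pr[J=j]=b(u_j)$ for each $j$. The nodes $u_j$ have no incoming edges, so every seed set $S$ satisfies
\[
\beta(S)=b(S)=\Pr[u_J\in S]\le\gamma(S).
\]
Let $\pi$ seed $u_k$ in the first round, and then seed $u_j$ for each active $v_j$. The second round activates no new node of the path. Hence $v_j$ and $u_j$ are both active with probability $p^{k-j}$. This gives $\gamma(\pi)=p^k=y$ and
\[
\beta(\pi)=y\big(1+k(1-p)\big).
\]
Finally, $k(1-e^{-\ell/k})\ge\ell-\ell^2/(2k)\ge\ell-1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lt}]
Take a complete binary tree of depth $d$, with an edge of weight $1/2$ from each child to its parent. The root has cost $1$, each leaf has benefit $2^{-d}$, and all other weights are $0$. Each internal node keeps the edge from one uniformly random child. Following these choices down from a node $v$ leads to a leaf $\ell(v)$.

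The leaf $\ell(\mathrm{root})$ is uniform. So every seed set $S$ has $\beta(S)=\Pr[\ell(\mathrm{root})\in S]\le\gamma(S)$.

Let $\pi$ first seed each leaf independently with probability $1/d$, and then seed every leaf that has an active ancestor. If the root is inactive after the first round, then so are all the nodes on its path to $\ell(\mathrm{root})$. In that case $\ell(\mathrm{root})$ is never seeded, and the root stays inactive. Hence $\gamma(\pi)=1/d$.

Fix a leaf $a$. Each of its $d$ proper ancestors $v$ chooses the child that does not lead to $a$ with probability $1/2$. In that case $\ell(v)$ is a first-round seed with probability $1/d$. These $d$ events are independent, since they involve different choices and disjoint subtrees. Each of them causes $a$ to be seeded. So $a$ is active with probability at least $1-(1-1/(2d))^d\ge1-e^{-1/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
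Minimum vertex cover is APX-complete on cubic graphs \cite{AK}. In a cubic graph with $m$ edges, every cover has at least $m/3$ vertices. So there is a rational constant $\varepsilon_1\in(0,1)$ such that it is NP-hard to approximate the minimum cover size $\nu$ within additive error $\varepsilon_1m$.

Given a cubic graph $(U,F)$, let $p=\varepsilon_1/2$. Each $u\in U$ becomes a node with benefit $3p-p^2/2$. Each $f\in F$ becomes a node $z_f$ with cost $1$, and it has an incoming edge of probability $p$ from each endpoint of $f$. All other weights are $0$, so $C=m$.

Consider any policy, and process the seeds of each round one at a time. When a node $u\in U$ is seeded, its three edges have not yet been observed. Its expected cost is therefore $p$ times the number of its inactive neighbors. Define the following random quantities:
\begin{itemize}
\item $Q$ is the set of nodes of $U$ that are ever seeded;
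\item $D$ is the number of cost nodes activated by direct seeding;
\item $Y$ is the number of pairs $(u,f)$ with $u\in f\cap Q$ such that $z_f$ is already active when $u$ is seeded.
\end{itemize}
Then
\begin{equation}\label{eq:account}
\phi(\pi)=p\,\E[Y]-\tfrac12p^2\,\E|Q|-\E[D].
\end{equation}
Let $t(Q)$ be the number of edges of $F$ that meet $Q$. Let $Y'$ be the number of those edges $f$ for which the edge from the first-seeded endpoint to $z_f$ is live. Then $\E[Y']=p\,\E[t(Q)]$ and $Y\le Y'+2D$. As $p\le1/2$, \eqref{eq:account} gives
\[
\phi(\pi)\le p^2\,\E\big[t(Q)-|Q|/2\big]\le p^2(m-\nu/2).
\]
The last step holds because adding an endpoint of an uncovered edge increases $t(Q)-|Q|/2$.

Conversely, seed a minimum vertex cover, and then seed each remaining node of $U$ that has an active neighbor. For this policy, $D=0$, $Y\ge Y'$, $\E[Y']=pm$ and $\E|Q|\le\nu+pm$. By \eqref{eq:account}, its profit is at least $p^2(m-\nu/2-pm/2)$.

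An estimate of $\max_\pi\phi(\pi)$ within $\varepsilon_0m$ therefore determines $\nu$ within $(p+2\varepsilon_0/p^2)m$. For $\varepsilon_0=p^2\varepsilon_1/4$, this error is $\varepsilon_1m$.
\end{IEEEproof}

\end{document}
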